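# Existence of Dual Solutions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fenchel duality theorem of Löhne and Tammer shows that the primal and dual values of a regular convex vector optimization problem coincide in a complete lattice. Whether the dual problem has a solution in this lattice, that is, a set of maximal elements attaining the supremum, was posed as an open problem by Löhne. We answer it affirmatively, in locally convex spaces, for ordering cones with nonempty interior and under the usual interiority conditions. We also consider dual variables that are operators into a subspace $E$ of the image space containing an interior point of the cone. Let $k$ be the dimension of $E$ modulo the lineality space of the cone. Dual solutions exist for all regular problems, convex or not, if and only if $k=1$. They exist for all regular convex problems if and only if $k<\infty$. Already for two objectives, stable strong duality with pointwise attainment does not imply their existence. Finally, we treat partly polyhedral and linear problems.

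## 1 Introduction

In scalar convex programming a constraint qualification has two consequences: there is no duality gap, and the dual problem has a solution. For vector optimization, Löhne and Tammer [14] obtained a theory of the same form by using a complete lattice built from the infimal sets of Nieuwenhuis [15]. Their main result [14, Theorem 6.2] concerns convex functions $F,G$ on finite dimensional spaces with $0\in\operatorname{ri}(\operatorname{dom}G-A\operatorname{dom}F)$. It gives strong Fenchel duality and *pointwise* attainment: if the optimal value is not $\{-\infty\}$, each of its points belongs to some value of the dual objective. That value may, however, be strictly dominated by another one. A *solution* in the sense of Heyde and Löhne [10] has to attain the supremum with undominated values only.

The related literature can be arranged by the choice of dual variables.

The first choice is a linear functional, as in scalar programming, combined with a fixed interior point $c$ of the ordering cone. This is the choice made in [14]. Löhne [13] extended the theory to locally convex spaces, and Hernández, Löhne, Rodríguez-Marín and Tammer [9] studied its Lagrangian form. These works prove strong duality but leave the existence of dual solutions open. For Fenchel duality this is Open Problem 3.6 in [13]. Both forms of the question are recorded in the survey [7, Section 6.3], and we know of no published answer.

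The second choice adds a scalarizing functional to the dual variable, so that the dual objective takes half-spaces as values; see Hamel [6], Hamel and Löhne [8], and Heyde and Schrage [11]. For this enlarged dual, solutions are known to exist [7, 8]. The open question is whether one can do without the additional variable.

The third choice is a linear operator; see Tanino [17] and Boţ, Grad and Wanka [3]. Here Dinh and Long [5] characterized strong duality with pointwise attainment under all linear perturbations.

We treat the first and the third choice together. The dual problem $(\mathrm D_E)$ uses operators with values in a subspace $E\ni c$. The case $E=\mathbb Rc$ is the dual of [14], and the whole image space gives Tanino's dual. Let $k(E)$ be the dimension of $E$ modulo the lineality space of the cone. For nonzero perturbation spaces and under the interiority conditions of Section 4, we obtain the following classification.

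| | every convex problem has a dual solution | every problem has a dual solution |
|---|---|---|
| $k(E)=1$ | yes | yes |
| $2\le k(E)<\infty$ | yes | no |
| $k(E)=\infty$ | no | no |

The first row answers Löhne's question and strengthens [14, Theorem 6.2] without any additional hypothesis. In the negative cases we construct problems with strong duality for which *every* dual value is strictly dominated. Thus strong duality passes from functionals to operators, as noted in [9], but solvability does not.

The first row rests on the familiar combination of compactness and Zorn's lemma, used for lattice-valued functions in [10]. For $k(E)\ge2$ the relevant level sets need not be compact, and other arguments are required.

Sections 2 and 3 contain the notation and the dual problems. The existence theorems are proved in Section 4 and applied to Fenchel duality in Section 5. Section 6 shows that the restrictions on $E$ are sharp. It also shows that, in finite dimensions and for cones other than half-spaces, the relative interior condition cannot be weakened as a condition on the domain, even if pointwise attainment is assumed. Section 7 deals with partly polyhedral and linear problems.

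## 2 Preliminaries

Let $X,U,Y$ be real separated locally convex spaces, let $C\subsetneq Y$ be a closed convex cone, and fix $c\in\operatorname{int}C$. We set
$$B:=\{w\in Y^*\mid w\ge0\text{ on }C,\ w(c)=1\}.$$
The common kernel of the elements of $B$ is $C\cap-C$. The seminorm $\sup_{w\in B}|w(\cdot)|$ is continuous, since it is at most $1$ on $(c-C)\cap(C-c)$.

The family $\mathcal F:=\{M\subseteq Y\mid M=\operatorname{cl}(M+C)\}$, ordered by $\supseteq$, is a complete lattice in which the supremum is the intersection. For $M\in\mathcal F$ we have $\operatorname{int}M=M+\operatorname{int}C$. If $\emptyset\ne M\ne Y$, the infimal set $\operatorname{Inf}M$ is the set of weakly minimal points of $M$, so $\operatorname{Inf}M=\operatorname{bd}M$. Moreover, $\operatorname{Inf}Y=\{-\infty\}$ and $\operatorname{Inf}\emptyset=\{+\infty\}$. The map $\operatorname{Inf}$ is an order isomorphism of $\mathcal F$ onto the lattice $\mathcal I$ of self-infimal sets, with inverse $\operatorname{Cl}_+$; see [14, Proposition 3.3] and [13, Proposition 1.52]. We may therefore give all proofs in $\mathcal F$. By $\operatorname{Max}M$ we denote the set of weakly maximal points of a set $M\subseteq Y$.

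Put $\mu(w|M):=\inf_{y\in M}w(y)$. For nonempty convex $M\in\mathcal F$, separation gives
$$M=\{y\in Y\mid w(y)\ge\mu(w|M)\text{ for all }w\in B\},\tag{1}$$
and each $y\in\operatorname{bd}M$ satisfies $w(y)=\mu(w|M)$ for some $w\in B$.

For $u^*\in U^*$ and $e\in Y$ we write $u^*\otimes e$ for the operator $u\mapsto u^*(u)e$.

**Lemma 2.1** *Let $L\subseteq U$ be a linear subspace. If a net in $U^*$ is uniformly bounded below on a neighborhood of $0$ in $L$, then a subnet converges pointwise on $L$ to some element of $U^*$.*

**Proof.** On a smaller symmetric neighborhood the net is uniformly bounded. Apply the Alaoglu–Bourbaki theorem to the restrictions to $L$, and extend the limit by the Hahn–Banach theorem. □

## 3 Dual problems and their solutions

We describe a perturbed problem by its graph. A *problem* is a set $\Gamma\subseteq U\times Y$ with $\Gamma+(\{0\}\times C)=\Gamma$ whose *domain*
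$$\Delta:=\{u\in U\mid (u,y)\in\Gamma\text{ for some }y\}$$
contains $0$. It is *convex* if the set $\Gamma$ is convex. Its primal value is
$$\bar p:=\operatorname{cl}\{y\mid(0,y)\in\Gamma\}.$$

Let $E\subseteq Y$ be a linear subspace containing $c$, and let $\mathcal L(U,E)$ be the space of continuous linear operators from $U$ to $E$. The dual problem is
$$(\mathrm D_E)\qquad \bar d_E:=\bigcap_{T\in\mathcal L(U,E)}d(T),\qquad d(T):=\operatorname{cl}\{y+Tu\mid(u,y)\in\Gamma\}.$$
Weak duality, $\bar p\subseteq d(T)$, is immediate. The corresponding elements of $\mathcal I$ are $\bar P:=\operatorname{Inf}\bar p$ and $D(T):=\operatorname{Inf}d(T)$. We define
$$k(E):=\dim\operatorname{span}\{w|_E\mid w\in B\}=\dim E/(E\cap C\cap-C)\in\{1,2,\dots,\infty\}.$$

**Definition 3.1 (cf. [10])** An operator $T\in\mathcal L(U,E)$ is a *maximizer* if there is no $T'\in\mathcal L(U,E)$ with $d(T')\subsetneq d(T)$. The set of maximizers is denoted by $\mathcal M_E$. A nonempty set $V\subseteq\mathcal M_E$ is a *solution* of $(\mathrm D_E)$ if $d[V]=d[\mathcal M_E]$ and $\bigcap_{T\in V}d(T)=\bar d_E$. The dual has the *domination property* if for every $T\in\mathcal L(U,E)$ there is $T'\in\mathcal M_E$ with $d(T')\subseteq d(T)$.

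The domination property implies that $\mathcal M_E$ is a solution. Some authors omit the requirement $d[V]=d[\mathcal M_E]$. Our results hold for both conventions, because $\mathcal M_E$ is empty in all our counterexamples.

We call a convex problem *exact* if for each $w\in B$ there is $u^*\in U^*$ with $\mu(w|d(u^*\otimes c))=\mu(w|\bar p)$. This corresponds to condition (4) in [14], and the next proof follows the use made of that condition there.

**Proposition 3.2** *Let $\Gamma$ be convex and exact. Let $V=\mathcal L(U,E)$, or let $(\mathrm D_E)$ have the domination property and $V=\mathcal M_E$. Then for each $w\in B$ there is $T_w\in V$ with $\mu(w|d(T_w))=\mu(w|\bar p)$, and*
$$\bar p=\bar d_E=\bigcap_{T\in V}d(T).$$
*If $\bar p\neq Y$, then $\bar P=\operatorname{Max}\bigcup_{T\in V}\operatorname{bd}d(T)$.*

**Proof.** Exactness provides an operator $T_w\in\mathcal L(U,E)$ with the stated equality. By weak duality, the equality persists if $T_w$ is replaced by a maximizer dominating it. Now (1) yields $\bigcap_{w\in B}d(T_w)=\bar p$.

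Let $\bar p\ne Y$ and $M:=\bigcup_{T\in V}\operatorname{bd}d(T)$. For $y\in\operatorname{bd}\bar p$ choose $w\in B$ with $w(y)=\mu(w|\bar p)$. Then $y\in\operatorname{bd}d(T_w)\subseteq M$. Weak duality gives $M\cap\operatorname{int}\bar p=\emptyset$, so $y\in\operatorname{Max}M$. If instead $y\in M\setminus\operatorname{bd}\bar p$, then $y\notin\bar p$. Hence $y+rc\in\operatorname{bd}\bar p\subseteq M$ for some $r>0$, and $y\notin\operatorname{Max}M$. □

## 4 Existence of dual solutions for set inclusion problems

Let $L:=\operatorname{span}\Delta$ and $p_w(u):=\inf\{w(y)\mid(u,y)\in\Gamma\}$ for $w\in B$. We use two constraint qualifications.

**(CQ1)** For some $y_0\in Y$, the convex hull of $\{u\mid(u,y_0)\in\Gamma\}$ is a neighborhood of $0$ in $L$.

**(CQ2)** For each $w\in B$, the function $p_w$ is bounded above on some neighborhood of $0$ in $L$.

For convex problems (CQ1) implies (CQ2). If $\dim L<\infty$, then (CQ1) is equivalent to $0\in\operatorname{ri}\operatorname{conv}\Delta$. Indeed, under the latter condition the convex hull of finitely many points of $\Delta$ is a neighborhood of $0$ in $L$, and $y_0=rc$ serves for all these points when $r$ is large. For convex problems with $\dim L<\infty$, both conditions are thus equivalent to $0\in\operatorname{ri}\Delta$.

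In the next two proofs we fix an operator $T_0$ and apply Zorn's lemma to the family of dual values contained in $d(T_0)$. A nonempty chain in this family is written as a net $(d(T_\alpha))$ with $d(T_\beta)\subseteq d(T_\alpha)$ for $\beta\ge\alpha$. To obtain a maximizer dominating $T_0$, it suffices to find, for each such chain, some $\bar T\in\mathcal L(U,E)$ with
$$d(\bar T)\subseteq d(T_\alpha)\quad\text{for all }\alpha.\tag{2}$$

**Theorem 4.1** *Let $k(E)=1$ and let $\Gamma$ be a problem, not necessarily convex, that satisfies* (CQ1). *Then $(\mathrm D_E)$ has the domination property, and $\mathcal M_E$ is a solution.*

**Proof.** All $w\in B$ have the same restriction to $E$. Thus $Tu-w(Tu)c\in C\cap-C$, and $d(T)=d((w\circ T)\otimes c)$. We can therefore assume $E=\mathbb Rc$.

If $d$ is identically $Y$, every operator is a maximizer. Otherwise it suffices to dominate each $T_0$ with $d(T_0)\ne Y$ by a maximizer. Since $\bigcup_{r>0}(y_0-rc+C)=Y$, there is $r>0$ with $y_0-rc\notin d(T_0)$.

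Consider a chain as above, with $T_\alpha=u_\alpha^*\otimes c$. If $(u,y_0)\in\Gamma$, then $y_0+u^*_\alpha(u)c\in d(T_0)$, whence $u_\alpha^*(u)>-r$. This bound extends to the convex hull in (CQ1). By Lemma 2.1, a subnet of $(u^*_\alpha)$ converges pointwise on $L$ to some $u^*\in U^*$.

For $(u,y)\in\Gamma$ and $\beta\ge\alpha$ we have $y+u_\beta^*(u)c\in d(T_\alpha)$. As $d(T_\alpha)$ is closed, it contains $y+u^*(u)c$. So $\bar T:=u^*\otimes c$ satisfies (2). □

For larger $E$, a chain controls only some components of the operators. We first pass to a dual value beyond which no further components become relevant.

**Theorem 4.2** *Let $\Gamma$ be a convex problem satisfying* (CQ2). *Then $\Gamma$ is exact. If $k(E)<\infty$, then $(\mathrm D_E)$ has the domination property, and $\mathcal M_E$ is a solution.*

**Proof.** For $w\in B$ and $u^*\in U^*$ set
$$\varphi(w,u^*):=\inf_{(u,y)\in\Gamma}\big(w(y)+u^*(u)\big)=\inf_{u\in L}\big(p_w(u)+u^*(u)\big).$$
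Then $\mu(w|d(T))=\varphi(w,w\circ T)$ and $\mu(w|\bar p)=p_w(0)<+\infty$.

(i) Exactness follows by the standard scalar argument. If $p_w(0)=-\infty$, every $u^*$ will do. Otherwise the convex function $p_w|_L$ is finite at $0$ and bounded above near $0$. It therefore has a continuous subgradient at $0$ (see [18, Chapter 2]). If $u^*\in U^*$ extends the negative of this subgradient, then $\varphi(w,u^*)=p_w(0)$.

(ii) Let $k(E)<\infty$ and define
$$N(T):=\operatorname{span}\{w|_E\mid w\in B,\ \mu(w|d(T))>-\infty\}.$$
If $d(T')\subseteq d(T)$, then $N(T')\supseteq N(T)$. Given $T$, choose $T_0$ with $d(T_0)\subseteq d(T)$ such that $N:=N(T_0)$ has the largest possible dimension $n$. Then
$$N(T')=N\quad\text{whenever }d(T')\subseteq d(T_0).\tag{3}$$
Choose $w_1,\dots,w_n\in B$ with $\mu(w_j|d(T_0))>-\infty$ whose restrictions to $E$ form a basis of $N$. Choose $e_1,\dots,e_n\in E$ with $w_i(e_j)=\delta_{ij}$.

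(iii) Consider a chain $(d(T_\alpha))$ of values contained in $d(T_0)$. For $u\in\Delta$ we have
$$p_{w_j}(u)+w_j(T_\alpha u)\ge\mu(w_j|d(T_\alpha))\ge\mu(w_j|d(T_0))>-\infty.$$
By (CQ2) and Lemma 2.1, there is a subnet along which each $w_j\circ T_\alpha$ converges pointwise on $L$ to some $u_j^*\in U^*$. Put $\bar T:=\sum_{j=1}^nu_j^*\otimes e_j$, with $\bar T=0$ if $n=0$.

Let $w\in B$. If $w|_E\in N$, then $w|_E=\sum_jw(e_j)\,w_j|_E$. So $w\circ T_\alpha\to w\circ\bar T$ pointwise on $L$ along the subnet. The function $\varphi(w,\cdot)$ is upper semicontinuous for this convergence, being an infimum of continuous affine functions. Since $\mu(w|d(T_\alpha))$ is nondecreasing in $\alpha$, we get
$$\mu(w|d(\bar T))\ge\mu(w|d(T_\alpha))\quad\text{for all }\alpha.$$
If $w|_E\notin N$, the same inequality holds, because its right-hand side is $-\infty$ by (3). The sets $d(T_\alpha)$ are convex, so (1) gives (2). □

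**Corollary 4.3** *Let $\Gamma$ be convex and satisfy* (CQ2), *and let $k(E)<\infty$. If $Y$ is separable, then $\bar p=\bigcap_nd(T_n)$ for a sequence of maximizers $T_n$.*

**Proof.** The case $\bar p=Y$ is trivial. Otherwise let $(y_n)$ be dense in the open set $Y\setminus\bar p$. By Theorem 4.2 and Proposition 3.2 there are maximizers $T_n$ with $y_n\notin d(T_n)$. For $y\notin\bar p$, the nonempty open set $(y+\operatorname{int}C)\setminus\bar p$ contains some $y_n$. Hence $y\notin d(T_n)$. □

## 5 Fenchel duality for vector optimization problems

Let $F:X\to\mathcal I$ and $G:U\to\mathcal I$, and let $A:X\to U$ be linear and continuous with $\operatorname{dom}G\cap A\operatorname{dom}F\ne\emptyset$. Put $f:=\operatorname{Cl}_+F$ and $g:=\operatorname{Cl}_+G$. Convexity of $F$ and $G$ means that the graphs of $f$ and $g$ are convex. The primal problem of [14] is
$$(\mathrm P)\qquad\bar P=\operatorname{Inf}\operatorname{cl}\bigcup_{x\in X}\big(f(x)+g(Ax)\big).$$
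It corresponds to
$$\Gamma=\{(u-Ax,\,y+z)\mid x\in X,\ u\in U,\ y\in f(x),\ z\in g(u)\},\tag{4}$$
with domain $\Delta=\operatorname{dom}G-A\operatorname{dom}F$. We have
$$d(T)=\operatorname{cl}\Big(\bigcup_{x\in X}\big(f(x)-TAx\big)+\bigcup_{u\in U}\big(g(u)+Tu\big)\Big).$$
In the notation of [14] this gives $D(u^*\otimes c)=-F_c^*(A^Tu^*)\oplus_{\mathcal I}-G_c^*(-u^*)$. Thus $(\mathrm D_{\mathbb Rc})$ is the dual problem $(\mathrm D_c)$ of that paper.

**Theorem 5.1** *Let $F$ and $G$ be convex, and assume one of the following conditions.*

(a) *$\dim U<\infty$ and $0\in\operatorname{ri}(\operatorname{dom}G-A\operatorname{dom}F)$.*

(b) *There is $x_0\in\operatorname{dom}F$ with $Ax_0\in\operatorname{dom}G$ such that all functions $\mu(w|g(\cdot))$, $w\in B$, are upper semicontinuous at $Ax_0$.*

*Let $k(E)<\infty$, for instance $E=\mathbb Rc$. Then $(\mathrm D_E)$ has the domination property, $\mathcal M_E$ is a solution, and*
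$$\bar P=\sup_{T\in\mathcal M_E}D(T).$$
*If $\bar P\ne\{-\infty\}$, then also*
$$\bar P=\operatorname{Max}\bigcup_{T\in\mathcal M_E}D(T).$$
*For arbitrary $F$ and $G$, the problem $(\mathrm D_c)$ has a solution whenever $\dim U<\infty$ and $0\in\operatorname{ri}\operatorname{conv}(\operatorname{dom}G-A\operatorname{dom}F)$.*

**Proof.** For convex $F,G$ the set (4) is convex. Condition (a) implies (CQ2). So does (b), since $p_w(u)\le w(y)+\mu(w|g(Ax_0+u))$ for a fixed $y\in f(x_0)$. Apply Theorem 4.2 and Proposition 3.2. If $\bar p\ne Y$, some dual value differs from $Y$. Hence $d(T)\neq Y$ and $D(T)=\operatorname{bd}d(T)$ for all maximizers $T$. The last assertion follows from Theorem 4.1. □

**Remark 5.2** Condition (a) is the hypothesis of [14, Theorem 6.2]. Condition (b) covers the continuity hypothesis of [13], which amounts to continuity of all scalarizations (see [11, Section 3]). In the nonconvex case a duality gap may of course remain.

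**Remark 5.3** The Lagrangian form of the question has the same answer. Consider the constraint $H(x)\cap-\Lambda\ne\emptyset$, where $H:X\rightrightarrows U$ and $\Lambda\subseteq U$ is a closed convex cone. For $\Gamma:=\bigcup_x(H(x)+\Lambda)\times f(x)$, the problem $(\mathrm D_{\mathbb Rc})$ is the Lagrange dual of [9, 13]. Slater's condition $H(\operatorname{dom}F)\cap-\operatorname{int}\Lambda\ne\emptyset$ implies (CQ1), so Theorem 4.1 provides a dual solution.

## 6 Dual problems without solutions

The sets $\Gamma$ constructed in this section have closed sections $g(u):=\{y\mid(u,y)\in\Gamma\}$. They are therefore Fenchel problems of the form (4), with $X=\{0\}$ and $f(0)=C$. When $U=\mathbb R$, we identify $t\in E$ with the operator $\tau\mapsto\tau t$.

We begin with $k(E)=\infty$. Let $K$ be the closed unit ball of $\ell_2$ with the weak topology. It is compact and connected. Let $\mathcal A$ be the space of functions $q\mapsto r+\langle q,z\rangle$ on $K$, where $r\in\mathbb R$ and $z\in\ell_2$, with the supremum norm.

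**Lemma 6.1** *If $k(E)=\infty$, there is a continuous linear map $Y\to\mathcal A$, $y\mapsto\hat y$, such that $\hat c=1$, $\hat y\ge0$ for all $y\in C$, and $\hat E:=\{\hat t\mid t\in E\}$ is a proper dense subspace of $\mathcal A$.*

**Proof.** The set $Z:=\mathbb R_+(B-B)$ is a linear space, and its restrictions to $E$ form an infinite dimensional space. We construct $z_n\in Z$ and $y_n\in E$ with $z_i(y_j)=\delta_{ij}$. Given the first $n$ pairs, choose $z\in Z$ with $z|_E\notin\operatorname{span}\{z_1|_E,\dots,z_n|_E\}$ and set $z_{n+1}:=z-\sum_{i\le n}z(y_i)z_i$. Then choose $y\in E$ with $z_{n+1}(y)=1$ and set $y_{n+1}:=y-\sum_{i\le n}z_i(y)y_i$.

After rescaling the pairs, $z_n=w_n'-w_n''$ with $w_n',w_n''\in B$. Define
$$w_0(y):=\sum_{n\ge1}2^{-n-1}\big(w_n'(y)+w_n''(y)\big),\qquad Sy:=\big(2^{-n-1}z_n(y)\big)_{n\ge1},$$
and $\hat y(q):=w_0(y)+\langle q,Sy\rangle$. Both $|w_0(y)|$ and $\|Sy\|_1$ are at most $\sup_{w\in B}|w(y)|$, so the map is continuous. Clearly $\hat c=1$. For $y\in C$ we have $\|Sy\|_2\le\|Sy\|_1\le w_0(y)$, so $\hat y\ge0$. Finally, $S(E)$ contains all finitely supported sequences and is contained in $\ell_1$. Since $c\in E$, the space $\hat E$ is dense and proper. □

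**Proposition 6.2** *Let $k(E)=\infty$ and $U=\mathbb R$. There is a closed convex problem with $\Delta=\mathbb R$ that satisfies* (CQ1) *and has $\mathcal M_E=\emptyset$.*

**Proof.** (i) *Construction.* Use Lemma 6.1 and fix $\ell\in\mathcal A\setminus\hat E$. With the unit vectors $e_n$ of $\ell_2$, put
$$v_n:=\cos(1/n)\,e_2+\sin(1/n)\,e_n\quad(n\ge3),\qquad s:=\sum_{n\ge3}2^{-n}v_n,\qquad v_0:=-s/\|s\|.$$
The sets $K_-:=\{e_1,-e_1\}$ and $K_+:=\{v_0,e_2,v_3,v_4,\dots\}$ are norm compact subsets of the unit sphere. Hence
$$a(q):=\ell(q)-1+\max_{e\in K_-}\langle q,e\rangle,\qquad b(q):=\ell(q)+1-\max_{e\in K_+}\langle q,e\rangle$$
are weakly continuous on $K$. The function $a$ is convex, $b$ is concave, and $a\le\ell\le b$. Moreover, $a=\ell$ exactly on $K_-$, and $b=\ell$ exactly on $K_+$.

The set $\Omega:=\{(q,\lambda)\in K\times\mathbb R\mid a(q)\le\lambda\le b(q)\}$ is compact and convex. Define
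$$\Gamma:=\{(\tau,y)\in\mathbb R\times Y\mid\hat y(q)+\lambda\tau\ge0\text{ for all }(q,\lambda)\in\Omega\}.$$
This is a closed convex problem. For large $r$ it contains $(\tau,r|\tau|c)$ for all $\tau$. So $\Delta=\mathbb R$, and (CQ1) holds with $y_0=rc$.

(ii) *The dual objective.* For $t\in E$, the set $K(t):=\{q\in K\mid a(q)\le\hat t(q)\le b(q)\}$ is compact and convex. We claim that
$$d(t)=\{y\in Y\mid\hat y\ge0\text{ on }K(t)\}.\tag{5}$$
The inclusion "$\subseteq$" follows by taking $\lambda=\hat t(q)$ in the definition of $\Gamma$.

Conversely, let $\hat y>0$ on $K(t)$. Then the compact convex set
$$\{(\lambda-\hat t(q),\,\hat y(q))\mid(q,\lambda)\in\Omega\}\subseteq\mathbb R^2$$
does not meet $\{0\}\times(-\infty,0]$. Strong separation gives $\tau\in\mathbb R$, $\beta\ge0$ and $\delta>0$ with $\tau(\lambda-\hat t(q))+\beta\hat y(q)\ge\delta$ on $\Omega$. As $\hat y$ is bounded, we may increase $\beta$ slightly, decrease $\delta$, and then rescale to $\beta=1$. Thus $(\tau,y-\tau t)\in\Gamma$ and $y\in d(t)$. If only $\hat y\ge0$ on $K(t)$, apply this to $y+\varepsilon c$ and let $\varepsilon\downarrow0$. This proves (5).

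It follows that
$$K(t)\subsetneq K(t')\quad\Longrightarrow\quad d(t')\subsetneq d(t).\tag{6}$$
Indeed, for $q'\in K(t')\setminus K(t)$ some element of $\mathcal A$ is positive on $K(t)$ and negative at $q'$. By density and compactness it can be taken in $\hat E$.

It remains to show that each $K(t)$ is strictly contained in some $K(t')$. If $K(t)=\emptyset$, take $t'=\ell(0)c$, for which $0\in K(t')$. Assume from now on that $K(t)\ne\emptyset$.

(iii) *The set $K(t)$ omits one of the points $e_1,-e_1,v_0,v_3,v_4,\dots$* Suppose not. Then $\psi:=\hat t-\ell$ is nonnegative at $\pm e_1$ and nonpositive at $v_0,v_3,v_4,\dots$ Since $\psi$ is affine and continuous, and $\|s\|v_0+s=0$, we have
$$2\psi(0)=\psi(e_1)+\psi(-e_1)\ge0,$$
$$\Big(\|s\|+\sum_{n\ge3}2^{-n}\Big)\psi(0)=\|s\|\psi(v_0)+\sum_{n\ge3}2^{-n}\psi(v_n)\le0.$$
So $\psi$ vanishes at $0$, at $e_1$ and at all $v_n$. It then vanishes at $e_2=\lim v_n$, and hence at all $e_n$. Thus $\hat t=\ell$, which contradicts $\ell\notin\hat E$.

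(iv) *There is $h\in\mathcal A$ with $h>0$ on $K(t)\cap K_-$ and $h<0$ on $K(t)\cap K_+$.* Write $q_n$ for the coordinates of $q$, and distinguish the cases given by (iii).

- If $-e_1\notin K(t)$, take $h(q)=q_1-\frac12$. If $e_1\notin K(t)$, take $h(q)=-q_1-\frac12$.
- If $v_0\notin K(t)$, take $h(q)=\frac12-q_2$. All other points of $K_+$ have $q_2\ge\cos\frac13>\frac12$.
- If $v_n\notin K(t)$ for some $n\ge3$, take $h(q)=\frac12-q_2+rq_n$ with large $r$. The $n$-th coordinate is negative at $v_0$ and zero on $K_-\cup(K_+\setminus\{v_0,v_n\})$.

(v) *Enlarging $K(t)$.* The function $b-\ell$ is positive on the compact set $K(t)\cap\{h\ge0\}$. Likewise, $\ell-a$ is positive on the compact set $K(t)\cap\{h\le0\}$. Therefore $a<\ell+\varepsilon h<b$ on $K(t)$ for small $\varepsilon>0$. By density and compactness there is $t'\in E$ with $a<\hat{t'}<b$ on $K(t)$.

So $K(t')$ contains an open subset of $K$ that contains $K(t)$. The set $K(t)$ is nonempty, closed and, by (iii), different from $K$. As $K$ is connected, $K(t)$ is not open. Hence $K(t)\subsetneq K(t')$, and (6) shows that $t$ is not a maximizer. □

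**Proposition 6.3** *Let $k(E)\ge2$ and $U=\mathbb R$. There is a closed problem with $\Delta=\mathbb R$ that satisfies* (CQ1) *and $\bar d_E=\bar p$, but has $\mathcal M_E=\emptyset$.*

**Proof.** Choose $w_1,w_2\in B$ with linearly independent restrictions to $E$. The map $J:=(w_1,w_2)$ satisfies $J(E)=\mathbb R^2$, $J(C)\subseteq\mathbb R^2_+$ and $Jc=\mathbf 1:=(1,1)$. Let $M:=\{y\mid\max\{w_1(y),w_2(y)\}\ge0\}$ and
$$\Gamma:=(\{0\}\times M)\cup\big\{(\tau,y)\mid Jy\ge-\sqrt{|\tau|}\,\mathbf 1\big\}.$$
Then $\mathbb R\times\{0\}\subseteq\Gamma$ and $\bar p=M$. The closed sets $M_\varepsilon:=M\cup\{y\mid Jy\ge-\varepsilon\mathbf 1\}$ decrease strictly to $M$ as $\varepsilon\downarrow0$.

For any $t\in E$, both components of $\tau Jt-\sqrt\tau\,\mathbf 1$ are negative for small $\tau>0$. Hence $d(t)\supseteq M_\varepsilon$ for some $\varepsilon>0$.

Now take $t_n\in E$ with $Jt_n=(n,-n)$. Suppose that $y\notin M$ and $Jy\ge\tau Jt_n-\sqrt{|\tau|}\,\mathbf 1$. Both components of $Jy$ are negative, so $n|\tau|<\sqrt{|\tau|}$. This gives $\sqrt{|\tau|}<1/n$ and $Jy\ge-(2/n)\mathbf 1$. Thus $d(t_n)\subseteq M_{2/n}$. It follows that $\bar d_E=M$, and that for each $t$ we have $d(t_n)\subsetneq d(t)$ when $n$ is large. □

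We can now prove the classification stated in the introduction.

**Theorem 6.4** *Let $U\ne\{0\}$.*

(i) *$(\mathrm D_E)$ has a solution for every problem satisfying* (CQ1) *if and only if $k(E)=1$.*

(ii) *$(\mathrm D_E)$ has a solution for every convex problem satisfying* (CQ2) *if and only if $k(E)<\infty$.*

*If the condition on $k(E)$ in* (i) *or* (ii) *fails, the respective class contains a closed problem that satisfies* (CQ1) *and strong duality, but has no dual maximizer.*

**Proof.** Sufficiency is given by Theorems 4.1 and 4.2. For necessity, let $\Gamma_1\subseteq\mathbb R\times Y$ be the problem from Proposition 6.3 or 6.2, respectively, and let $d_1$ be its dual objective. Strong duality holds for $\Gamma_1$. In the convex case this follows from Theorem 4.2 and Proposition 3.2.

Choose $v\in U^*$ and $u_1\in U$ with $v(u_1)=1$, and set $\Gamma:=\{(u,y)\mid(v(u),y)\in\Gamma_1\}$. This preserves closedness, convexity, (CQ1) and the primal value. Furthermore, $d(v\otimes t)=d_1(t)$ for $t\in E$, and $d_1(Tu_1)\subseteq d(T)$ for $T\in\mathcal L(U,E)$. So the dual value is preserved, and each $d(T)$ strictly contains some $d(v\otimes t)$. □

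We turn to the constraint qualification. In scalar programming, exactness already says that the dual has a solution. This fails for every cone that is not a half-space.

**Theorem 6.5** *Assume that $C$ is not a half-space and that $k(E)<\infty$. For a convex set $\Delta\subseteq U=\mathbb R^m$ with $0\in\Delta$, the following are equivalent:*

(i) *$0\in\operatorname{ri}\Delta$;*

(ii) *$(\mathrm D_E)$ has a solution for every convex problem with domain $\Delta$;*

(iii) *$\mathcal M_E\ne\emptyset$ for every exact convex problem with domain $\Delta$.*

**Proof.** Theorem 4.2 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. Let $0\notin\operatorname{ri}\Delta$. By proper separation there are $v\in U^*$ and $u_1\in\Delta$ with $v\ge0$ on $\Delta$ and $v(u_1)=1$. Choose distinct $w_1,w_2\in B$. Then $J:=(w_1,w_2)$ maps $Y$ onto $\mathbb R^2$. Define
$$H:=\{(\tau,\eta_1,\eta_2)\in\mathbb R^3_+\mid s\eta_1+\eta_2+\tau/s\ge s-s^2/2\text{ for all }s\in(0,1]\},$$
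$$\Gamma:=\{(u,y)\in\Delta\times Y\mid(v(u),Jy)\in H\}.$$
This is a convex problem with domain $\Delta$. Its primal value is $\bar p=J^{-1}(H_0)$, where
$$H_0=\{\eta\in\mathbb R_+^2\mid\eta_2\ge\tfrac12\max\{1-\eta_1,0\}^2\}.$$

a) *Exactness.* For each $a\in\mathbb R^2_+$ there is $\lambda\ge0$ with
$$\langle a,\eta\rangle+\lambda\tau\ge\inf_{H_0}\langle a,\cdot\rangle\quad\text{for all }(\tau,\eta)\in H.\tag{7}$$
There are three cases.

- If $a_1=0$, take $\lambda=0$ and note that $(1,0)\in H_0$.
- If $0<a_1\le a_2$, take $\lambda=a_2/s$ with $s=a_1/a_2$. Use the inequality with index $s$, which is tight at $(1-s,s^2/2)\in H_0$.
- If $a_1>a_2$, take $\lambda=a_2$. Use $\eta_1\ge0$ and the inequality with index $1$. Both are tight at $(0,\frac12)\in H_0$.

If $w\in B$ is bounded below on $\bar p$, then $w=\langle a,J\,\cdot\rangle$ with $a\in\mathbb R^2_+$. So (7) shows that $\Gamma$ is exact, with multipliers $\lambda v$, $\lambda\ge0$. As $v\ge0$ on $\Delta$, the sets $d(\lambda v\otimes c)$ decrease as $\lambda$ increases. By (1), their intersection is $\bar p$.

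b) *For every $T$ we have $d(\lambda v\otimes c)\subseteq d(T)$ for all large $\lambda$.* Let $\lambda\ge0$ with $\lambda c-Tu_1\in C$. For $(u,y)\in\Gamma$ put $\tau:=\min\{v(u),1\}$. Since $\{1\}\times\mathbb R_+^2\subseteq H$, we have $(\tau u_1,y)\in\Gamma$. Therefore $y+\lambda v(u)c\in y+\tau Tu_1+C\subseteq d(T)$.

c) *There is no maximizer.* If $T$ were one, b) would give $d(T)=d(\lambda v\otimes c)$ for all large $\lambda$. By a), this common value would be $\bar p$.

For $s\in(0,1)$ we have $(s^3,1-s,0)\in H$. Indeed, the inequality with index $r$ reads $s^3/r\ge rs-r^2/2$. Its right-hand side is nonpositive if $r\ge2s$, and otherwise $s^3/r\ge s^2/2\ge rs-r^2/2$.

Choose $y$ with $Jy=(1-s,0)$. Then $(s^3u_1,y)\in\Gamma$, so $y+\lambda s^3c\in d(\lambda v\otimes c)=\bar p$. The inequality with index $s$ now yields
$$s(1-s)+\lambda s^3(1+s)\ge s-s^2/2.$$
This is false for small $s$. Thus (iii) fails. □

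**Remark 6.6** Let $Y=\mathbb R^2$ and $C=\mathbb R^2_+$, and minimize $\eta$ over $(\tau,\eta)\in H$ subject to the dualized constraint $\tau=0$. This is the above problem with $\Delta=\mathbb R_+$. By (7), every linear functional on $\mathbb R^3$ that is bounded below on the feasible set has a Lagrange multiplier. The problem therefore stays exact under every linear perturbation of the objective. Hence stable strong duality with pointwise attainment, the property studied in [5], does not imply the existence of a dual solution.

## 7 Partly polyhedral and linear vector optimization

By Theorem 6.5, a weaker constraint qualification has to involve more than the domain. We return to the setting of Section 5, with $U=\mathbb R^m$.

A convex function $f:X\to\mathcal F$ is called *of polyhedral type* if $\dim X<\infty$, $\operatorname{dom}f$ is a polyhedron, and for some $\kappa\ge0$
$$f(x)+\kappa\|x-x'\|c\subseteq f(x')\quad\text{for all }x,x'\in\operatorname{dom}f.\tag{8}$$
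Since $c\in\operatorname{int}C$, this property is preserved when a linear map is added to $f$.

If $f$ is of polyhedral type, let $\rho(f):=\operatorname{dom}f$. Otherwise let $\rho(f)$ be the quasi relative interior of $\operatorname{dom}f$. It consists of those $x\in\operatorname{dom}f$ for which every continuous linear functional attaining its minimum over $\operatorname{dom}f$ at $x$ is constant on $\operatorname{dom}f$. In finite dimensions it is the relative interior. The set $\rho(g)$ is defined in the same way.

The next hypothesis is modeled on the scalar conditions in [16, Theorem 31.1] and [1]. The proof combines facial reduction [2] with exact penalization [4]. It uses Hoffman's bound [12] in the following form: if an affine function $\psi$ is nonnegative on a polyhedron $P$ and its zero set $P_1$ in $P$ is nonempty, then there is $\gamma>0$ with $\operatorname{dist}(x,P_1)\le\gamma\psi(x)$ for all $x\in P$.

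**Theorem 7.1** *Let $U=\mathbb R^m$ and $k(E)<\infty$. Let $f$ and $g$ be convex, and let $x_0\in\rho(f)$ with $Ax_0\in\rho(g)$. Then the problem* (4) *is exact and $(\mathrm D_E)$ has the domination property. In particular, the conclusions of Theorem 5.1 for convex problems hold.*

**Proof.** We use induction on $\dim\Delta$. If $0\in\operatorname{ri}\Delta$, which includes the case $\dim\Delta=0$, Theorem 4.2 applies. Otherwise choose $v\in U^*$ that is nonnegative but not identically zero on $\Delta$. The functions
$$\psi(x):=v(Ax_0-Ax),\qquad\chi(u):=v(u-Ax_0)$$
are nonnegative on $\operatorname{dom}f$ and $\operatorname{dom}g$, respectively.

Let $f_1$ agree with $f$ where $\psi=0$ and take the value $\emptyset$ elsewhere. Define $g_1$ from $g$ and $\chi$ likewise. If $f$ is of polyhedral type, so is $f_1$. If it is not, then $f_1=f$, because $x_0\in\rho(f)$. The same holds for $g$. Hence $f_1,g_1$ satisfy the hypotheses with the same $x_0$.

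The new problem has the same primal value, since $\psi(x)+\chi(Ax)=0$ for all $x$. Its domain lies in $\Delta\cap\ker v$ and so has smaller dimension. By induction, it is exact and its dual objective $d_1$ has the domination property. Clearly $d_1(T)\subseteq d(T)$ for all $T$. We claim that for each $T$
$$d(T+\lambda v\otimes c)=d_1(T)\quad\text{for all large }\lambda.\tag{9}$$

The inclusion "$\supseteq$" holds because $d_1(T)=d_1(T+\lambda v\otimes c)$. For the converse, let $y\in f(x)$ and $z\in g(u)$, and write
$$y+z+(T+\lambda v\otimes c)(u-Ax)=\big[y-TAx+\lambda\psi(x)c\big]+\big[z+Tu+\lambda\chi(u)c\big].$$
If $f$ is of polyhedral type, Hoffman's bound gives $x'\in\operatorname{dom}f_1$ with $\|x-x'\|\le\gamma\psi(x)$. Let $\kappa$ be a constant in (8) for $f-TA$. For $\lambda\ge\kappa\gamma$, the first bracket lies in $f_1(x')-TAx'$. If $f$ is not of polyhedral type, this holds with $x'=x$. In the same way, the second bracket lies in $g_1(u')+Tu'$ for some $u'$ once $\lambda$ is large. The bound on $\lambda$ does not depend on $x,u,y,z$, so (9) follows.

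By (9), exactness passes to the original problem. For the domination property, let $T$ be given. Choose a maximizer $T_1$ for $d_1$ with $d_1(T_1)\subseteq d_1(T)$. By (9) there is $T'$ with $d(T')=d_1(T_1)\subseteq d(T)$. Suppose that $d(T'')\subseteq d(T')$. Then
$$d_1(T'')\subseteq d(T'')\subseteq d(T')=d_1(T_1).$$
The outer sets are equal by the choice of $T_1$. Hence $d(T'')=d(T')$, and $T'$ is a maximizer. The remaining conclusions follow from Proposition 3.2. □

**Corollary 7.2** *Consider any of the linear problems $(\mathrm{LP}^i)$, $i=1,2,3$, of* [14, Section 7], *with a closed convex ordering cone $C\subsetneq\mathbb R^q$ and $c\in\operatorname{int}C$. If $(\mathrm{LP}^i)$ and its dual $(\mathrm{LD}_c^i)$ are feasible, then $(\mathrm{LD}^i_c)$ has a solution. If in addition $\bar p$ is the intersection of $n$ closed half-spaces, then at most $n$ maximizers suffice to attain the supremum.*

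**Proof.** On their polyhedral domains, $f$ is a linear map plus $C$, and $g$ equals $C$. So both are of polyhedral type, and Theorem 7.1 applies with $E=\mathbb Rc$ and any feasible $x_0$. Dual feasibility of $u^*$ means $d(u^*\otimes c)\ne Y$. As such a $u^*$ exists, all maximizers are dual feasible.

The normals of half-spaces describing $\bar p$ can be normalized to elements $w_1,\dots,w_n\in B$. The maximizers $T_{w_j}$ from Proposition 3.2 then satisfy $\bigcap_{j=1}^nd(T_{w_j})=\bar p$. □
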